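# Bad Local Minima of State-Transition Models at Embedding Dimension $V^{2/5}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A state-transition model predicts the next token from the current one through two jointly trained embeddings of dimension $d$. Choi, Wang and Huang (2026) proved that, with weight decay, its second-order stationary points have relative prediction gain above $7/8$ once $d\ge K^{O(1)}\sqrt V$. Here $V$ is the vocabulary size, and $K$ bounds the rank of the true logits, their size, and the inverse information gap. We ask how far the exponent $1/2$ can be lowered.

We construct ground truths with $K=\operatorname{polylog}V$ for which the same objective has a local minimum of gain $O(1/\log V)$ at $d=V^{2/5}/\operatorname{polylog}V$, although a polylogarithmic dimension represents the truth exactly. The minimum is strict up to rotations, and its logits are $O(\log V)$. Conversely, $d\ge K^{O(1)}V^{2/5}$ excludes all bad second-order stationary points with logits at most $K$, so the exponent $2/5$ is sharp for such points. With no condition on the learned logits, $d\ge K^{O(1)}V^{3/7}\log^{2/7}V$ suffices, and perturbed gradient descent from Gaussian initialization then reaches and keeps gain above $7/8$.

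## 1 Introduction

Language models predict tokens through embeddings whose dimension $d$ is far below the vocabulary size $V$. Choi, Wang and Huang (2026), abbreviated CWH, analyzed the training of such embeddings when the context is a single token. They assume that the centered true logits have rank at most $r$ and entries at most $B$, and that the truth beats uniform prediction by at least $\Delta_0$. Their analysis rests on a landscape theorem. If $r,B,1/\Delta_0\le K$ and $d\ge K^{O(1)}\sqrt V$, then every approximate second-order stationary point (SOSP) of moderate norm predicts well.

CWH treat $K$ as fixed, but their explicit threshold is polynomial in $K$, and this matters. A fixed $B$ keeps all transition probabilities within a constant factor of $1/V$. A table with frequent tokens needs $B=\Omega(\log V)$, and their threshold still gives $\widetilde O(\sqrt V)$ for such tables. Representing the truth, however, needs only $d=r$. This leads to our question:

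*Must the embedding dimension grow as a power of the vocabulary size to rule out bad local minima, and if so, which power?*

We prove the following for the untied model.

- **A lower bound with exponent $2/5$.** There are tables with $r=O(\log^5V)$, $B=O(\log^4V)$ and $\Delta_0=1/10$ for which the objective of CWH has a local minimum of gain $O(1/\log V)$ in dimension $d=\Omega(V^{2/5}/\log^9V)$.
- **A matching upper bound for bounded logits.** If $d\ge K^{O(1)}V^{2/5}$, every approximate SOSP of moderate norm with logits at most $K$ has gain above $7/8$. Our bad minima satisfy this logit bound, so the exponent is sharp.
- **Training below $\sqrt V$.** Without any bound on the learned logits, the exponent $3/7$ suffices up to a logarithm. The training guarantee of CWH holds at this dimension.

Our lower bound concerns the landscape. It limits every analysis that passes through a guarantee for all SOSPs, but we do not show that Gaussian initialization finds the bad minima. For unrestricted logits, the optimal exponent lies between $2/5$ and $3/7$, and we do not determine it.

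## 2 Related Work

**Low-rank softmax optimization.** The closest work is CWH, who prove no lower bound on $d$. We use their comparator, their idea of testing the Hessian along rotated copies of the truth, and their passage from SOSPs to training, which builds on Jin et al. (2019). For one-hot labels, Zhu et al. (2021) prove a benign landscape when $d$ exceeds the number of classes. Yang et al. (2018) and Zucchet et al. (2026) study what a narrow softmax can represent, and Godey and Artzi (2026) argue that it also hinders optimization. Our obstruction comes from optimization alone, since the truth is representable.

**Spurious minima of factorized problems.** Zhang (2022), Ouyang et al. (2025), and McRae and Zhang (2026) give sharp rank thresholds in terms of a condition number. Their counterexamples choose the Hessian of a quadratic loss. Waldspurger and Waters (2020) choose the cost matrix of a semidefinite program to fit a prescribed point. We also prescribe the point first. In our problem, however, the softmax fixes the Hessian, and the data must have a low-rank logarithm.

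**Symmetry and mixtures.** The construction uses three known ideas. Critical points on a symmetric subspace are critical in the whole space (Palais, 1979). Duplicating units can turn a minimum of a small model into a local minimum of a larger one (Fukumizu and Amari, 2000). A mixture of low-rank softmaxes can have high-rank logits (Yang et al., 2018).

| Result | Points covered | Dimension, up to powers of $K$ and $\log V$ |
|---|---|---|
| CWH | SOSPs | $V^{1/2}$ is sufficient |
| Theorem 5.2(a) | SOSPs | $V^{3/7}$ is sufficient |
| Theorem 5.2(b) | SOSPs with logits at most $K$ | $V^{2/5}$ is sufficient |
| Theorem 4.1 | Local minima with logits at most $K$ | $V^{2/5}$ is necessary |

## 3 Problem Setup

We follow the setup of CWH. The ground truth $Q\in\mathbb R^{V\times V}$ is a positive row-stochastic table. We call current states *rows* and next states *tokens*. The parameters are $\Theta=(E,U)$ with $E,U\in\mathbb R^{V\times d}$ and $d<V$. The logits are $Z=EU^\top$, and the prediction $P$ is the row-wise softmax of $Z$. The risk, Bayes risk, and relative prediction gain are

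$$
\mathcal R(\Theta)=-\frac1V\sum_{i,j}Q_{ij}\log P_{ij},\qquad
\mathcal H=-\frac1V\sum_{i,j}Q_{ij}\log Q_{ij},\qquad
g(\Theta)=\frac{\log V-\mathcal R(\Theta)}{\log V-\mathcal H}.
$$

**Ground-truth class.** We write $Q\in\mathcal Q_{r,B,\Delta_0}$ if the row-centered matrix of $\log Q$ has rank at most $r$ and entries in $[-B,B]$, and $\log V-\mathcal H\ge\Delta_0$. The letter $K$ denotes any number with $K\ge\max\{2,r,B,1/\Delta_0\}$.

**Training algorithm.** We write the weight decay as $\mu/V$, so the objective is

$$
\mathcal F(\Theta)=\mathcal R(\Theta)+\frac{\mu}{2V}\|\Theta\|_F^2 .
$$

We call the choice $\mu=\Delta_0/(8B\sqrt r)$ of CWH the *standard decay*. Training starts from independent $\mathcal N(0,1/d)$ entries and iterates $\Theta_{t+1}=\Theta_t-h(\nabla\mathcal F(\Theta_t)+\zeta_t)$, with independent $\zeta_t\sim\mathcal N(0,\sigma^2I/(2Vd))$.

The objective is invariant under $(E,U)\mapsto(EO,UO)$ for orthogonal $O$. A local minimizer is *strict up to rotations* if all nearby points outside its orbit have larger objective.

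**Technical challenges.** At a bad local minimum, the softmax curvature must block an unlearned pattern along all $d$ embedding directions. This requires many long output embeddings. Weight decay opposes them, and a low-rank truth gives no evident reason to keep them. The lower bound must supply such a reason, and the upper bound must limit its strength.

## 4 Bad Local Minima of the Untied Model

**Theorem 4.1 (Lower bound).** There are universal constants $C,d_0$ with the following property. Let $d\ge d_0$ be a power of four, let $d^{-1/4}\le\mu\le(\log d)^{-2}$, and set $r=\lceil C\log^5d\rceil$ and $B=C\log^4d$. There is an integer $N$ with

$$
d^{5/2}\le N\le 2\mu^{-1}d^{5/2}\log^{16}d
$$

such that, for every positive multiple $V$ of $N$, some $Q\in\mathcal Q_{r,B,1/10}$ gives $\mathcal F$ a local minimizer $\Theta^\circ$ with

$$
g(\Theta^\circ)\le\frac{C}{\log d}.
$$

This minimizer is strict up to rotations. It satisfies $\|\Theta^\circ\|_F^2\le V$ and $\mathcal F(\Theta^\circ)\le\log V$, and its logits have absolute value at most $C\log d$.

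The standard decay has order $(\log d)^{-13/2}$ here, so it is covered. Taking $V=N$ then gives $d=\Omega(V^{2/5}/\log^9V)$. Under this decay, every global minimizer has gain above $7/8$ by Lemma D.1. The point $\Theta^\circ$ also satisfies the norm and objective bounds that the proof of CWH requires of a starting point.

**Corollary 4.2.** Use the standard decay.

1. For $x<2/5$ and any constant $C'$, the condition $d\ge K^{C'}V^x$ does not exclude local minima with vanishing gain and logits at most $K$.
2. For every large integer $K$, there is $d\ge\exp(cK^{1/5})$ such that the fixed class $\mathcal Q_{K,K,1/10}$ admits local minima of gain $O(K^{-1/5})$ in dimension $d$ for arbitrarily large $V$. The constant $c>0$ is universal.

*Proof.* For the first claim, take $V=N$ and $K=r$. Then $K^{C'}V^x\le d^{5x/2}\operatorname{polylog}d\le d$ for large $d$. For the second, take the largest power of four with $\lceil C\log^5d\rceil\le K$, and apply the theorem with $\mu=1/(80K^{3/2})$. ∎

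### 4.1 Proof Overview

We suppress logarithmic factors. Appendix B contains the proof.

**Step 1: Reduce to an averaged table.** We group rows and tokens into types. When embeddings are constant on types, the objective sees only the block average $\bar Q$ of $Q$. A minimizer for $\bar Q$ remains a local minimizer for $Q$ if the softmax curvature dominates the residual $Q-\bar Q$.

**Step 2: Make long embeddings optimal.** We give about $d$ *heavy* tokens embeddings of squared norm about $d$, arranged in a simplex. Most rows spread some probability over all of these tokens. Such rows have large curvature in every direction, which stops them from learning a simple pattern on the remaining *light* tokens. We choose $\bar Q$ so that this configuration is optimal. For this, $\bar Q$ contains a Hadamard pattern of mass about $d^2/V$ in each of the other rows.

**Step 3: Hide the pattern in a low-rank table.** We write $\bar Q$ as an average of $O(\log^2d)$ matrices with low-rank logarithms, and distribute them within the blocks. On heavy tokens, the residual has squared norm about $(d^2/V)^2\cdot V/d=d^3/V$. The curvature that holds heavy tokens of one type together is about $V/d^2$. The point is therefore stable when $d^5\ll V^2$.

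## 5 Training Gain below the Square-Root Dimension

In this section we use the standard decay. As in CWH, let $C_E=6+32B\sqrt r(B+3)/\Delta_0$.

**Definition 5.1 (Accurate SOSP).** A point $\Theta$ is an *accurate SOSP* if

$$
\|\Theta\|_F^2\le C_EV,\qquad
\|\nabla\mathcal F(\Theta)\|_F\,\|\Theta\|_F\le V^{-1},\qquad
\nabla^2\mathcal F(\Theta)\succeq-V^{-2}I.
$$

Every exact SOSP, and hence every local minimizer, is accurate (Appendix C.1).

**Theorem 5.2 (Upper bounds).** There is a universal constant $C$ with the following property. Let $Q\in\mathcal Q_{r,B,\Delta_0}$, and let $\Theta$ be an accurate SOSP. Suppose that either

- (a) $K^CV^{3/7}\log^{2/7}V\le d<V$, or
- (b) $K^CV^{2/5}\le d<V$ and all entries of $EU^\top$ are at most $K$.

Then $\mathcal F(\Theta)<\mathcal H+\Delta_0/8-\Delta_0^2/(256B^2)$. In particular, $g(\Theta)>7/8$.

By part (b) and Corollary 4.2, the smallest valid exponent for points with logits at most $K$ is exactly $2/5$. Part (a) gives an unconditional training guarantee.

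**Theorem 5.3 (Training).** There are universal constants $C,c>0$ with the following property. Let $Q\in\mathcal Q_{r,B,\Delta_0}$ and $K^CV^{3/7}\log^{2/7}V\le d<V$. There are $h,\sigma,T$, with $h^{-1},\sigma^{-1},T$ bounded by a universal polynomial in $V$, such that

$$
\Pr\{g(\Theta_t)>7/8\text{ for all integers }t\in[T/d,T]\}\ge1-e^{-cd}.
$$

### 5.1 Proof Overview

**Step 1: Project out the longest embeddings.** Let $\tau$ be the $\lceil d/2\rceil$-th largest squared norm of an output embedding. We test the Hessian orthogonally to the longer embeddings. This bounds the correlation of $Q-P$ with any low-rank matrix in terms of $\tau/d$.

**Step 2: Bound the remaining embeddings.** The norm bound alone gives $\tau/d\le K^{O(1)}V/d^2$, which recovers the exponent $1/2$. First-order stationarity gives more. The squared norm of any set of tokens is bounded by the correlation of $Q-P$ with a low-rank matrix supported on that set. Step 1 controls this correlation and yields the exponent $2/5$ for bounded logits. In general, the matrix includes the log-partition functions, and controlling them scale by scale yields $3/7$.

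**Step 3: Convert the bound into gain.** Once $\tau/d$ is small, the objective exceeds that of the comparator of CWH by at most a small amount. Their block argument carries this bound along the trajectory.

## 6 Conclusion

For a truth of polylogarithmic complexity, a weight-decayed softmax model can have nearly useless local minima at embedding dimension $V^{2/5-o(1)}$. They arise because frequent tokens occupy every embedding direction. The exponent is sharp for points with bounded logits, and $3/7$ suffices in general. It remains open whether very large logits can push the threshold above $V^{2/5}$, and whether random initialization can lead to such minima.

## References

- Y. M. Choi, F. Wang and R. Huang (2026). Training dynamics of large state-transition models. arXiv:2611.30005.
- K. Fukumizu and S. Amari (2000). Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks* 13.
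- N. Godey and Y. Artzi (2026). Lost in backpropagation: The LM head is a gradient bottleneck. arXiv:2603.10145.
- C. Jin, P. Netrapalli, R. Ge, S. M. Kakade and M. I. Jordan (2019). On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. arXiv:1902.04811.
- A. D. McRae and R. Y. Zhang (2026). Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.
- W. Ouyang, T. K. Pong and M.-C. Yue (2025). Burer–Monteiro factorizability of nuclear norm regularized optimization. arXiv:2505.00349.
- R. S. Palais (1979). The principle of symmetric criticality. *Communications in Mathematical Physics* 69.
- I. Waldspurger and A. Waters (2020). Rank optimality for the Burer–Monteiro factorization. *SIAM Journal on Optimization* 30.
- Z. Yang, Z. Dai, R. Salakhutdinov and W. W. Cohen (2018). Breaking the softmax bottleneck: A high-rank RNN language model. *ICLR*.
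- R. Y. Zhang (2022). Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789.
- Z. Zhu, T. Ding, J. Zhou, X. Li, C. You, J. Sulam and Q. Qu (2021). A geometric analysis of neural collapse with unconstrained features. *NeurIPS*.
- N. Zucchet, H. D. Lee and S. Linderman (2026). Language models suffer from a curse of ambiguity. arXiv:2608.15448.

## Proof organization

Appendix A records the derivatives of the objective. Appendix B proves the lower bound, and Appendix C proves the upper bounds. Each has the three steps of its overview. Appendix D states the results that we take from CWH, none of which is needed for Theorem 4.1.

## A Setup for the Proofs

Let $f=V\mathcal F$ and $G=Q-P$. We write $e_i,u_j$ for the rows of $E,U$, and $|\cdot|$ for the Euclidean norm. With $\operatorname{CE}(q,z)=\log\sum_je^{z_j}-q^\top z$,

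$$
f(\Theta)=\sum_i\operatorname{CE}(Q_{i,:},Z_{i,:})+\frac\mu2\|\Theta\|_F^2 .
$$

Differentiation gives

$$
\nabla_Ef=\mu E-GU,\qquad \nabla_Uf=\mu U-G^\top E, \tag{1}
$$

$$
\nabla^2f[\dot\Theta,\dot\Theta]=\sum_i\operatorname{Var}_{j\sim P_{i,:}}(\dot e_i\cdot u_j+e_i\cdot\dot u_j)-2\langle G,\dot E\dot U^\top\rangle+\mu\|\dot\Theta\|_F^2 . \tag{2}
$$

## B Proof of Theorem 4.1

### B.1 Step 1: Reduce to an Averaged Table

Partition the rows into types and, separately, the tokens into types. A *block* is the product of a row type and a token type. Let $\bar Q$ be the blockwise average of $Q$, and put $\Gamma=Q-\bar Q$. Let $\mathcal T$ be the subspace of parameters that are constant on types. On $\mathcal T$, replacing $Q$ by $\bar Q$ leaves $f$ unchanged.

The first lemma is the usual optimality certificate for nuclear-norm regularization.

**Lemma B.1 (Certificate).** Let $\Theta^\circ=(E,U)\in\mathcal T$ have prediction $P$. Suppose $\bar Q=P+\mu W$, where

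$$
\|W\|_{\rm op}\le1,\qquad WU=E,\qquad W^\top E=U,\qquad W\mathbf 1=0. \tag{3}
$$

Then the global minimizers of $f$ on $\mathcal T$ are exactly the rotations of $\Theta^\circ$.

*Proof.* For $\Theta'\in\mathcal T$,

$$
f(\Theta')=\sum_i\operatorname{CE}(P_{i,:},Z'_{i,:})+\frac\mu2\Big(\|E'\|_F^2+\|U'\|_F^2-2\langle W,E'U'^\top\rangle\Big).
$$

The first term is minimal exactly when $P'=P$. The second is a positive semidefinite quadratic form, and vanishes exactly when $WU'=E'$ and $W^\top E'=U'$. Thus $\Theta^\circ$ minimizes both terms, and so must every minimizer $\Theta'$.

For any such minimizer, $W\mathbf 1=0$ gives $U'^\top\mathbf 1=0$. Hence $Z'$ and $Z$ are both row-centered, and $P'=P$ implies $Z'=Z$. Also $E'E'^\top=WZ^\top$ and $U'U'^\top=W^\top Z$. The Gram matrix of all $2V$ embeddings is therefore determined, which determines $\Theta'$ up to an orthogonal map. ∎

**Lemma B.2 (Lifting).** Suppose that all row sums and column sums of $\Gamma$ vanish within each block. Let $\Theta^\circ$ be a local minimizer of $f$ on $\mathcal T$, strict up to rotations. At $\Theta^\circ$, put

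$$
C_i=\operatorname{Cov}_{j\sim P_{i,:}}(u_j),\qquad D_j=\sum_iP_{ij}e_ie_i^\top .
$$

Suppose that every $\dot\Theta\ne0$ satisfies

$$
2\langle\Gamma,\dot E\dot U^\top\rangle<\sum_i\dot e_i^\top(\mu I+C_i)\dot e_i+\sum_j\dot u_j^\top(\mu I+D_j)\dot u_j . \tag{4}
$$

Then $\Theta^\circ$ is a local minimizer of $f$ on the whole space, strict up to rotations.

*Proof.* At every point of $\mathcal T$ we have $\Gamma U=0$ and $\Gamma^\top E=0$, and $\bar Q-P$ is constant on blocks. By (1), the gradient lies in $\mathcal T$.

Let $\dot\Theta\in\mathcal T^\perp$, so its embeddings sum to zero over each type. Then $\langle\bar Q-P,\dot E\dot U^\top\rangle=0$. Under $j\sim P_{i,:}$, the variable $\dot e_i\cdot u_j$ depends only on the type of $j$, while $e_i\cdot\dot u_j$ has mean zero given that type. The variance in (2) therefore equals $\dot e_i^\top C_i\dot e_i+\sum_jP_{ij}(e_i\cdot\dot u_j)^2$. By (4), the Hessian at $\Theta^\circ$ is positive definite on $\mathcal T^\perp$. By continuity, this holds throughout a small ball around $\Theta^\circ$.

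Write a point of this ball as $\Theta+\Xi$, with $\Theta\in\mathcal T$ and $\Xi\in\mathcal T^\perp$. Taylor's theorem gives $f(\Theta+\Xi)>f(\Theta)$ unless $\Xi=0$. The hypothesis on the restriction to $\mathcal T$ completes the proof. ∎

### B.2 Step 2: Make Long Embeddings Optimal

Write $d=4^n$ and $m=n(n+1)$. Asymptotic notation refers to $n\to\infty$, uniformly over the allowed $\mu$, and we take $n$ large. In particular, $m\le\log^2d$ and $\mu\le1/m$. Let $N$ be the smallest multiple of $m^2d^2$ with

$$
N\ge m^8d^{5/2}/\mu . \tag{5}
$$

Then $N\sim m^8d^{5/2}/\mu$ and $\log N\asymp n$. We first treat $V=N$.

**Types.** The letters $a,b,a',b'$ denote words in $\{1,2,3,4\}^n$, of which there are $d$.

- There are $N_A=N/m$ *anchor rows*, divided equally among $d^2$ types $(a,b)$.
- The other rows are *plain* and form one type.
- There are $N_H=md$ *heavy tokens*, divided equally among $d$ types $b$.
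- There are $N_L=N-md$ *light tokens*, divided equally among $d$ types $a$.

The size of every type is a multiple of $m$.

**Two simplices.** Let $R=(\mathbf 1\mathbf 1^\top-2I_4)^{\otimes n}$. This symmetric Hadamard matrix satisfies $R^2=dI$, $R\mathbf 1=\sqrt d\,\mathbf 1$ and $R_{ab}=(-1)^{n-\operatorname{dist}(a,b)}$, where $\operatorname{dist}$ is the Hamming distance.

Let $\xi_b$ be column $b$ of $I_d-\mathbf 1\mathbf 1^\top/d$, and let $\eta_a=R\xi_a/\sqrt d$. We regard these as vectors in $\mathbf 1^\perp\cong\mathbb R^{d-1}$. Each family sums to zero, and

$$
\sum_b\xi_b\xi_b^\top=\sum_a\eta_a\eta_a^\top=I_{d-1},\qquad
\xi_a\cdot\xi_b=\eta_a\cdot\eta_b=\delta_{ab}-\frac1d,\qquad
\eta_a\cdot\xi_b=\frac{R_{ab}}{\sqrt d}-\frac1d .
$$

**Nominal probabilities.** Set

$$
\omega=\frac{\mu}{\sqrt{N_AN_L}},\qquad p_L=\Big(1+\frac5m\Big)\omega,\qquad p_H=\frac{8m^4d}{N},
$$

and define $y$ by

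$$
N_Lp_L+m(d-1)p_H+mp_He^y=1. \tag{6}
$$

The first term is asymptotic to $\mu\sqrt m=o(1)$, and the second is $o(1)$ by (5). Thus $y$ exists, $p_He^y\sim1/m$, and $y\asymp n$.

**The first $d-1$ coordinates.** Set

$$
\nu=m\sqrt{d/\mu},\qquad \alpha=\sqrt\mu/m^2,\qquad \gamma=y/\nu,\qquad \Sigma=N_A(\alpha^2+\gamma^2)/d .
$$

Define acute angles by $\tan\theta=\gamma/\alpha$ and $\sin^2\varphi=m\nu^2/\Sigma$. Direct substitution gives

$$
\tan\theta=\frac{my}{\sqrt d},\qquad
\sin^2\varphi\le\frac{m^8d^2}{\mu^2N},\qquad
\sin^2\varphi\sim\frac1{\mu\sqrt d}. \tag{7}
$$

Hence $\sin^2\varphi=O(d^{-1/4})$, so $\varphi$ exists, and $\psi:=\tan\theta/\tan\varphi=o(1)$. Put $\beta=\sqrt{\Sigma d/N_L}\cos\varphi\sim\alpha/\sqrt m$. The first $d-1$ coordinates of $\Theta^\circ$ are as follows.

| Anchor row $(a,b)$ | Plain row | Heavy token $b$ | Light token $a$ |
|---|---|---|---|
| $\alpha\eta_a+\gamma\xi_b$ | $0$ | $\nu\xi_b$ | $\beta\eta_a$ |

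**The last coordinate.** Let $v$ be the indicator vector of the heavy tokens minus $(N_H/N)\mathbf 1$, so $|v|^2=N_HN_L/N$. Let $s\in\mathbb R^N$ take the values

$$
s_A=\log\frac{p_H}{p_L}+\frac{(\alpha+\gamma)\nu}{d},\qquad
s_P=\log\frac{N_L}{(m-1)N_H}
$$

on anchor and plain rows, respectively. Both values are positive and of order $n$. Define $\chi>0$ by

$$
\chi^2=|s|/|v|\asymp m^4d^{3/4}\mu^{-1/2}. \tag{8}
$$

The last columns of $E$ and $U$ are $s/\chi$ and $\chi v$. This completes the definition of $\Theta^\circ$.

**Predictions.** Up to a row constant, the logits of an anchor row $(a,b)$ are

$$
\begin{aligned}
&\log p_H+y\delta_{bb'}+R_{ab'}/m &&\text{at heavy tokens }b',\\
&\log p_L+\beta(\alpha\eta_a+\gamma\xi_b)\cdot\eta_{a'} &&\text{at light tokens }a'.
\end{aligned} \tag{9}
$$

Since $\beta(\alpha+\gamma)\le1/m$, equation (6) shows that the normalizing constant lies in $[e^{-1/m},e^{1/m}]$. Each predicted probability is thus within a factor $e^{2/m}$ of its nominal value $p_He^{y\delta_{bb'}}$ or $p_L$.

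A plain row spreads mass $1/m$ uniformly over the heavy tokens, and the rest uniformly over the light tokens. All entries of $EU^\top$ are $O(n)$.

**The certificate.** Define four $N\times(d-1)$ matrices, with all unspecified rows equal to zero:

- $X_1$ and $X_2$ have rows $\sqrt{d/N_A}\,\eta_a$ and $\sqrt{d/N_A}\,\xi_b$ at anchor rows $(a,b)$.
- $Y_1$ has rows $\sqrt{d/N_L}\,\eta_a$ at light tokens $a$.
- $Y_2$ has rows $\xi_b/\sqrt m$ at heavy tokens $b$.

The matrices $[X_1,X_2,s/|s|]$ and $[Y_1,Y_2,v/|v|]$ have orthonormal columns. The columns of the second are orthogonal to $\mathbf 1$. Moreover,

$$
E=\big[\sqrt\Sigma(\cos\theta\,X_1+\sin\theta\,X_2),\ s/\chi\big],\qquad
U=\big[\sqrt\Sigma(\cos\varphi\,Y_1+\sin\varphi\,Y_2),\ \chi v\big].
$$

In particular, $\|\Theta^\circ\|_F^2=2(d-1)\Sigma+2|s||v|=o(N)$.

Let $O_\theta$ be the planar rotation by $\theta$, and define

$$
w=O_\theta\begin{pmatrix}1&0\\0&\psi\end{pmatrix}O_\varphi^\top
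=\begin{pmatrix}\cos\varphi/\cos\theta&(1-\psi^2)\cos\theta\sin\varphi\\0&\sin\theta/\sin\varphi\end{pmatrix},
$$

$$
W=w_{11}X_1Y_1^\top+w_{12}X_1Y_2^\top+w_{22}X_2Y_2^\top+\frac{sv^\top}{|s||v|}.
$$

The matrix $w$ has norm one, with leading left and right singular vectors $(\cos\theta,\sin\theta)$ and $(\cos\varphi,\sin\varphi)$. Hence $W$ satisfies (3). We chose $\psi$ to make $w_{21}=0$, which keeps the Hadamard pattern out of the light columns of $W$.

Define $\bar Q=P+\mu W$. This matrix is constant on blocks, and its rows sum to one.

**Lemma B.3 (The averaged table).** In an anchor row $(a,b)$, the entries of $\bar Q$ are as follows.

| Heavy, $b'=b$ | Heavy, $b'\ne b$ | Light, $a'=a$ | Light, $a'\ne a$ |
|---|---|---|---|
| $(1+o(1))/m$ | in $[p_H/2,\,2p_H]$ | $(1+o(1))d\omega$ | in $[2\omega/m,\,8\omega/m]$ |

A plain row of $\bar Q$ is constant on the heavy tokens and on the light tokens, and its heavy mass is $(1+o(1))/m$. All entries of $\bar Q$ lie in $[N^{-2},1]$.

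*Proof.* Consider an anchor row, and note that $s_A/|s|\le N_A^{-1/2}$. At a light token,

$$
\mu W_{ij}=\omega\big(w_{11}(d\delta_{aa'}-1)-\epsilon\big),\qquad 0\le\epsilon\le\sqrt{N_H/N}=o(1/m).
$$

By (7), $w_{11}=1-o(1/m)$. Also $P_{ij}/\omega$ lies between $1+(3-o(1))/m$ and $1+(7+o(1))/m$. This gives both light entries.

At a heavy token,

$$
W_{ij}=\sqrt{d/N}\,\big(w_{12}\,\eta_a\cdot\xi_{b'}+w_{22}\,\xi_b\cdot\xi_{b'}\big)+\epsilon',\qquad 0\le\epsilon'\le(Nd)^{-1/2}.
$$

For $b'=b$, this is $o(1/m)$. For $b'\ne b$, we use $|w_{12}|\le\sin\varphi$, $|w_{22}|\le1$ and (7) to obtain

$$
\mu|W_{ij}|\le\frac{\mu(2\sin\varphi+2d^{-1/2})}{\sqrt N}\le\frac{3\mu\sin\varphi}{\sqrt N}\le\frac{3m^4d}{N}=\frac38p_H .
$$

This gives both heavy entries.

A plain row of $W$ is a multiple of $v$, and its sum over the heavy tokens is $s_P|v|/|s|=O(\sqrt{md/N})=o(1/m)$. Finally, (5) shows that all these entries of $\bar Q$ are at least $N^{-2}$. They are at most one because each row sums to one. ∎

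### B.3 Step 3: Hide the Pattern in a Low-Rank Table

Let $\mathcal G=\{1,\dots,n\}\times\{0,\dots,n\}$, a grid of $m$ points. The next lemma writes a function on this grid as an average of exponentials of cubics. All the cubics agree on the line $\ell_1=0$. This will make the residual vanish on the heavy type $b$ and the light type $a$ in an anchor row $(a,b)$.

**Lemma B.4 (Cubic mixture).** Let $q_0$ and $q(\ell)$, for $\ell\in\mathcal G$, lie in $[N^{-2},1]$. There are $c_k\in[-3\log N,3\log N]$, for $k\in\mathcal G$, such that the functions

$$
q^{(k)}(\ell)=q_0\exp\big\{\ell_1\big(c_k-6|\ell-k|^2\log N\big)\big\}
$$

satisfy $\frac1m\sum_kq^{(k)}(\ell)=q(\ell)$ for every $\ell\in\mathcal G$.

*Proof.* The required equations say that $c$ is a fixed point of the map

$$
\Phi_\ell(c)=\frac1{\ell_1}\log\Big(\frac{mq(\ell)}{q_0}-\sum_{k\ne\ell}e^{\ell_1(c_k-6|\ell-k|^2\log N)}\Big).
$$

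On the cube $[-3\log N,3\log N]^{\mathcal G}$, each summand is at most $N^{-3}$. Also $mq(\ell)/q_0\in[mN^{-2},mN^2]$. The argument of the logarithm therefore lies in $[N^{-3},N^3]$. Thus $\Phi$ maps the cube continuously into itself, and Brouwer's theorem applies. ∎

**The ground truth.** Fix a bijection between $\mathcal G$ and $\mathbb Z_m$. We define positive block-constant matrices $Q^{(k)}$, for $k\in\mathbb Z_m$, whose average is $\bar Q$.

For an anchor type $(a,b)$, give each token the label

$$
\ell=\begin{cases}(\operatorname{dist}(b,b'),\operatorname{dist}(a,b'))&\text{for a heavy token }b',\\ (\operatorname{dist}(a,a'),\operatorname{dist}(b,a'))&\text{for a light token }a'.\end{cases}
$$

Treat the heavy and light tokens separately. By (9) and the formulas in Lemma B.3, the entry of $\bar Q$ is a function $q(\ell)$ of the label. Exactly one token type has $\ell_1=0$, and we call its entry $q_0$. Set $q(\ell)=1$ at grid points that are not labels. Apply Lemma B.4, and let the entry of $Q^{(k)}$ be $q^{(k)}(\ell)$. When $\ell_1=0$, this equals $q_0$ for every $k$.

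For plain rows, let $Q^{(k)}=\bar Q$ on heavy tokens and $Q^{(k)}=(1+\frac12(-1)^k)\bar Q$ on light tokens. This is well defined and has the right average because $m$ is even.

Now assign a phase $\pi(i)\in\mathbb Z_m$ to each row and a phase $\pi'(j)\in\mathbb Z_m$ to each token, using all phases equally often within every type. Set

$$
Q_{ij}=Q^{(\pi(i)+\pi'(j))}_{ij}.
$$

Each row and each column of a block uses every $k$ equally often. Hence $Q$ is row-stochastic with block average $\bar Q$, and $\Gamma$ has zero row and column sums within each block. By Lemma B.1, $\Theta^\circ$ minimizes $f$ on $\mathcal T$, uniquely up to rotations. In particular, $\mathcal F(\Theta^\circ)\le\mathcal F(0)=\log N$.

**Membership in the class.** The Hamming distance to a fixed word is an affine function of the $4n$ letter indicators of a token's word. Fix a row, a token phase, and one of the two kinds of token. On these tokens, $\log Q_{ij}$ is a polynomial of degree at most three in the indicators.

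All rows of $\log Q$ therefore lie in one space of dimension at most $2m(4n+1)^3=O(n^5)$. This space contains $\mathbf 1$, so it also contains the centered rows. The entries of $\log Q$ are $O(n^3\log N)=O(n^4)$.

In a plain row, the event that $\pi(i)+\pi'(j)$ is even has probability $3/4-o(1)$ under $Q$ and $1/2$ under the uniform law. Plain rows form a fraction $1-1/m$ of all rows. The data-processing inequality gives

$$
\log N-\mathcal H\ge\tfrac34\log\tfrac32+\tfrac14\log\tfrac12-o(1)>\tfrac1{10}.
$$

Thus $Q\in\mathcal Q_{r,B,1/10}$ when $C$ is large enough.

**Low gain.** For a plain row and a light token, $NP_{ij}=(1-1/m)N/N_L\le1$. All other pairs together carry $Q$-mass at most $3N/m$. Therefore

$$
\log N-\mathcal R(\Theta^\circ)=\frac1N\sum_{i,j}Q_{ij}\log(NP_{ij})\le\frac{3\log N}{m}=O(1/n),
$$

and $g(\Theta^\circ)=O(1/n)$.

It remains to verify (4).

**Lemma B.5 (Curvature).** Every plain row has $C_i\succeq(m/\mu)I$. Every heavy token has $D_j\succeq(m^2\sqrt d/6)I$.

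*Proof.* Consider a plain row. The first $d-1$ coordinates of $u_j$ have mean zero on each kind of token, and the last coordinate is constant on each kind. Hence $C_i$ is block diagonal. The heavy tokens contribute $\frac{\nu^2}{md}I=\frac m\mu I$ to the first block. The last diagonal entry is $\frac1m(1-\frac1m)\chi^2$, which exceeds $m/\mu$ by (8).

Now consider a heavy token $j$ of type $b$. Each of the $N_A/d$ anchor rows with second word $b$ has $P_{ij}\ge1/(2m)$. Let $e_0=s_A/\chi$ be the last coordinate of these rows. We have $e_0^2\asymp\mu^{1/2}m^{-3}d^{-3/4}$ and $\gamma^2\asymp\mu/(md)$, so $e_0\ge\gamma\ge\alpha/\sqrt d$.

For $(z,z_0)\in\mathbb R^{d-1}\times\mathbb R$, put $t=\gamma\,\xi_b\cdot z+e_0z_0$. Then $|z_0|\le|z|+|t|/e_0$. The average of $(e_i\cdot(z,z_0))^2$ over these rows is

$$
\frac{\alpha^2}{d}|z|^2+t^2\ \ge\ \frac{\alpha^2}{3d}\big(|z|^2+z_0^2\big).
$$

Thus $D_j\succeq\frac{N_A\alpha^2}{6md^2}I=\frac{\mu N}{6m^6d^2}I$, and (5) finishes the proof. ∎

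**Stability.** Since $0<Q^{(k)}_{ij}\le m\bar Q_{ij}$, the mean of $\Gamma_{ij}^2$ over a block is at most $m\bar Q_{ij}^2$. In anchor rows, $\Gamma$ vanishes on the blocks with $\ell_1=0$. In plain rows, it vanishes on heavy tokens and has absolute value at most $1/(2N_L)$ on light tokens.

Three submatrices of $\Gamma$ remain, which we index by the initials of their rows and tokens. Lemma B.3 and (5) give

$$
\begin{aligned}
\|\Gamma_{AL}\|_F^2&\le m(8\omega/m)^2N_AN_L=64\mu^2/m,\\
\|\Gamma_{AH}\|_F^2&\le m(2p_H)^2N_AN_H=256m^9d^3/N\le256\mu m\sqrt d,\\
\|\Gamma_{PL}\|_F^2&\le N/(4N_L)\le1 .
\end{aligned}
$$

By Lemma B.5, the right side of (4) is at least

$$
\mu\|\dot E_A\|_F^2+\frac m\mu\|\dot E_P\|_F^2+\mu\|\dot U_L\|_F^2+\frac{m^2\sqrt d}{6}\|\dot U_H\|_F^2 . \tag{10}
$$

Each of the three squared norms is at most $O(1/m)$ times the product of the corresponding row and token coefficients in (10). By the Cauchy–Schwarz and AM–GM inequalities, the left side of (4) is at most $O(m^{-1/2})$ times (10). So (4) holds for large $n$, and Lemma B.2 proves the theorem for $V=N$.

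**Larger vocabularies.** For $V=kN$, replace each row and each token by $k$ copies, divide the entries of $Q$ by $k$, and copy the embeddings. The class parameters, the logit bound, the gain, $\|\Theta^\circ\|_F^2/V$ and $\mathcal F(\Theta^\circ)-\log V$ do not change.

Take the sets of copies as the new types. The new function $f$, restricted to type-constant parameters, is $k$ times the old one plus a constant. The new residual $\Gamma$ is zero, so (4) holds. A second application of Lemma B.2 completes the proof of Theorem 4.1. ∎

## C Proofs of Theorems 5.2 and 5.3

We write $x\lesssim x'$ if $x\le K^{c}x'$ for a universal $c$ that does not depend on the constant $C$ in the theorems. By Lemma D.1, $\mu\le1$. Also $\mu^{-1},C_E\lesssim1$, and the conditions on $d$ imply $r\le K\le d<V$.

Fix an accurate SOSP. In terms of $f$, it satisfies $\|\nabla f\|_F\|\Theta\|_F\le1$ and $\nabla^2f\succeq-I/V$. Let $\tau$ be the $\lceil d/2\rceil$-th largest of the numbers $|u_j|^2$, and put $\kappa=1+\tau/d$. The norm bound gives

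$$
\kappa\lesssim1+V/d^2. \tag{11}
$$

### C.1 Step 1: Project Out the Longest Embeddings

**Lemma C.1 (Second-order inequality).** For all $X,Y\in\mathbb R^{V\times k}$, with rows $x_i,y_j$,

$$
2\langle G,XY^\top\rangle\le\Big(\mu+\frac1V\Big)\big(\|X\|_F^2+\|Y\|_F^2\big)+\frac{4\tau}{d}\|X\|_F^2+\frac4d\|E\|_F^2\max_j|y_j|^2. \tag{12}
$$

If all $|y_j|\le1$, then every set $J$ of tokens satisfies

$$
\sum_i\sum_{j\in J}G_{ij}\,x_i\cdot y_j\lesssim\|X\|_F\sqrt{\kappa(|J|+V/d)} . \tag{13}
$$

*Proof.* The vectors orthogonal to all $u_j$ with $|u_j|^2>\tau$ form a subspace of dimension at least $d/2$. Let $w$ be uniform on an orthonormal basis of this subspace. Then $\mathbb E(u_j\cdot w)^2\le2\tau/d$ for every $j$, and $\mathbb E(e_i\cdot w)^2\le2|e_i|^2/d$ for every $i$.

For corresponding columns $a,b$ of $X,Y$, apply (2) to the direction $(aw^\top,bw^\top)$. The variance term is at most

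$$
2\sum_{i,j}P_{ij}\big(a_i^2(u_j\cdot w)^2+b_j^2(e_i\cdot w)^2\big).
$$

Taking expectations and summing over the columns gives (12). For (13), set the rows of $Y$ outside $J$ to zero, apply (12) to $(tX,Y/t)$, and minimize over $t>0$. ∎

We next record the first-order information. Put

$$
L_{ij}=\log(VQ_{ij}),\qquad \Lambda_i=\log\Big(\frac1V\sum_je^{Z_{ij}}\Big).
$$

Then $Z_{ij}-\Lambda_i=\log(VP_{ij})$. Since the logarithm is increasing,

$$
G_{ij}(Z_{ij}-\Lambda_i)\le G_{ij}L_{ij}\qquad\text{for all }i,j. \tag{14}
$$

Pair the gradients in (1) with the embeddings in a set $J$ of tokens or a set $I$ of rows. Using (14) for tokens and $G\mathbf 1=0$ for rows, we obtain

$$
\mu\sum_{j\in J}|u_j|^2\le1+\sum_i\sum_{j\in J}G_{ij}(L_{ij}+\Lambda_i), \tag{15}
$$

$$
\mu\sum_{i\in I}|e_i|^2\le1+\sum_{i\in I}\sum_jG_{ij}(Z_{ij}-\Lambda_i). \tag{16}
$$

The matrix $L$ differs from the centered true logits by row constants. It has rank at most $r+1$ and entries in $[-2B,2B]$. By Lemma D.1, $L_{ij}=x_i\cdot y_j$ with $|x_i|\lesssim1$ and $|y_j|\le1$. Hence (13) gives, for all sets $I,J$,

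$$
\sum_{i\in I}\sum_{j\in J}G_{ij}L_{ij}\lesssim\sqrt{\kappa V(|J|+V/d)} . \tag{17}
$$

Jensen's inequality gives $\Lambda_i\ge e_i\cdot\frac1V\sum_ju_j$, and therefore

$$
\Lambda_i\ge-\sqrt{C_E}\,|e_i|. \tag{18}
$$

Inequality (14) holds at every point. At an exact critical point, it combines with (1) to give $\mu\|E\|_F^2=\mu\|U\|_F^2=\langle G,Z\rangle\le\langle G,L\rangle\le2BV$. Thus $\|\Theta\|_F^2\le4BV/\mu\le C_EV$, and every exact SOSP is accurate.

### C.2 Step 2: Bound the Remaining Embeddings

**Lemma C.2 (Bounded logits).** If all $Z_{ij}\le K$, then

$$
\tau/d\lesssim\kappa\big(V^{1/2}d^{-3/2}+Vd^{-5/2}\big).
$$

*Proof.* We have $\Lambda_i\le K$, so (18) gives $\sum_i\Lambda_i^2\lesssim V$. Let $J$ consist of the $\lceil d/2\rceil$ longest output embeddings. In (15), bound the term with $L$ by (17). Bound the term with $\Lambda$ by (13), taking $x_i=\Lambda_i$ and $y_j=1$. This yields $d\tau\lesssim\sqrt{\kappa V(d+V/d)}$. Divide by $d^2$ and use $\kappa\ge1$. ∎

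**Lemma C.3 (Arbitrary logits).** Every accurate SOSP satisfies

$$
\tau/d\lesssim\kappa\big(d^{-1/2}+V^{3/2}d^{-7/2}\big)\log V .
$$

*Proof.* The scales $s,s'$ below range over $1,2,4,\dots$. Define

$$
J_s=\{j:|u_j|^2\ge s\},\qquad I_s=\{i:\Lambda_i>2B+|e_i|\sqrt s\},
$$

$$
n_s=|J_s|+V/d,\qquad \mathcal E_s=\sum_{j\in J_s}|u_j|^2 .
$$

If $i\in I_s$ and $j\notin J_s$, then $Z_{ij}-\Lambda_i<-2B\le L_{ij}$. For such pairs, $G_{ij}>0$ and $G_{ij}(Z_{ij}-\Lambda_i)<0$. We use this in two ways.

First, take $I=I_s$ in (16) and drop the terms with $j\notin J_s$. By (14) and (17),

$$
\sum_{i\in I_s}|e_i|^2\lesssim\sqrt{\kappa Vn_s}. \tag{19}
$$

Second, every $i\in I_s$ has $\Lambda_i\sum_{j\in J_s}G_{ij}\le0$, because $\Lambda_i>0$ and $G\mathbf 1=0$. Drop these terms from (15) with $J=J_s$. By (13) and (17),

$$
\mathcal E_s\lesssim\Big\{\kappa n_s\Big(V+\sum_{i\notin I_s}\Lambda_i^2\Big)\Big\}^{1/2}. \tag{20}
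$$

By (18) and the definition of $I_1$, we have $\sum_{i\notin I_1}\Lambda_i^2\lesssim V$. A row in $I_{s'}\setminus I_{2s'}$ has $\Lambda_i^2\le8B^2+4s'|e_i|^2$. So (19) gives

$$
\sum_{i\notin I_s}\Lambda_i^2\lesssim V+\sum_{s'<s}s'\sqrt{\kappa Vn_{s'}} . \tag{21}
$$

Let $S$ be the smallest power of two with $S\ge\kappa^{3/2}d^{1/2}\log V$. By (11), there are $O(\log V)$ scales up to $S$. Put

$$
M=\max_{s\le S}s^2n_s,\qquad M_0=\kappa^3V\log^2V .
$$

We have $M\ge S^2V/d\ge V$. For $s\le S$, the right side of (21) is therefore $\lesssim\sqrt{\kappa VM}\log V$. Substituting into (20),

$$
s\,\mathcal E_s\lesssim M^{3/4}M_0^{1/4}. \tag{22}
$$

Since $s^2|J_s|\le s\mathcal E_s$ and $s^2V/d\le4M_0$, we get $M\lesssim M^{3/4}M_0^{1/4}+M_0$. Hence $M\lesssim M_0$, and (22) gives $\mathcal E_S\lesssim M_0/S$.

Either $\tau<S$, or $J_S$ contains the $\lceil d/2\rceil$ longest embeddings and $d\tau/2\le\mathcal E_S$. In both cases,

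$$
\frac\tau d\lesssim\frac Sd+\frac{M_0}{Sd^2}\lesssim\kappa^{3/2}d^{-1/2}\Big(1+\frac V{d^2}\Big)\log V .
$$

Bounding one factor $\kappa^{1/2}$ by (11) proves the lemma. ∎

### C.3 Step 3: Convert the Bound into Gain

**Proof of Theorem 5.2.** Apply Lemma C.3 in case (a) and Lemma C.2 in case (b). Either gives $\tau/d\lesssim K^{-C/2}(1+\tau/d)$. For large $C$ we can absorb the last term, so $\tau/d\lesssim K^{-C/2}$.

Let $\Theta_\star$ be the comparator of Lemma D.1, with logits $Z_\star$. Convexity in the logits gives

$$
V\mathcal R(\Theta)\le V\mathcal R(\Theta_\star)+\langle G,Z_\star-Z\rangle .
$$

By (1), $\mu\|\Theta\|_F^2-2\langle G,Z\rangle=\langle\nabla f,\Theta\rangle\le1$. Thus $f(\Theta)\le V\mathcal R(\Theta_\star)+\langle G,Z_\star\rangle+\frac12$. Applying (12) to the two factors of $Z_\star$ yields

$$
\mathcal F(\Theta)-\mathcal F(\Theta_\star)\lesssim\frac{1+\tau}{d}. \tag{23}
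$$

The right side is $\lesssim K^{-C/2}$. For large $C$, the left side is therefore below $\Delta_0^2/(256B^2)$, and Lemma D.1 gives the objective bound. The gain bound follows from $\mathcal R\le\mathcal F$ and $\log V-\mathcal H\ge\Delta_0$. ∎

**Proof of Theorem 5.3.** We run the block argument of CWH with Theorem 5.2(a) as its input. Take $A,\widetilde{\mathcal F},\rho_1,\rho_2$ from Lemma D.2. Apply Lemma D.3 to $\widetilde{\mathcal F}$ with

$$
\delta=\frac{\Delta_0^2}{512B^2},\qquad p=\frac{e^{-d}}4,\qquad
\epsilon=\min\Big\{\frac1{V\sqrt{C_EV}},\ \frac1{\rho_2V^4}\Big\},
$$

and let $T=dT_{\rm blk}$. Since $K\le V$, the quantities $h^{-1},\sigma^{-1},T$ are polynomially bounded in $V$.

Run the algorithm on $\widetilde{\mathcal F}$. Suppose a block starts with objective at most $\mathcal H+A$ and succeeds in the sense of Lemma D.3. Its iterates have objective at most $\mathcal H+A+1$, so they lie in the interior of the ball $\|\Theta\|_F^2\le C_EV$. There the updates for $\widetilde{\mathcal F}$ and $\mathcal F$ agree.

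By the choice of $\epsilon$, the block contains an accurate SOSP. Its objective is below $\mathcal H+\Delta_0/8-2\delta$ by Theorem 5.2(a). The block therefore ends below $\mathcal H+\Delta_0/8-\delta\le\mathcal H+A$. If the next block also succeeds, all its iterates stay below $\mathcal H+\Delta_0/8$.

By induction, the gain exceeds $7/8$ on all blocks after the first, except with probability at most $e^{-c_0d}+de^{-d}/2\le e^{-cd}$. ∎

## D Auxiliary Results

These statements are taken from CWH, with their numbering in parentheses. They use the standard decay.

**Lemma D.1 (Factorization and comparator; CWH, Lemmas D.1 and B.2).** A $V\times V$ matrix of rank at most $r$ with entries in $[-B,B]$ equals $XY^\top$ for factors whose rows have squared norm at most $B\sqrt r$.

If $Q\in\mathcal Q_{r,B,\Delta_0}$ and $d\ge r$, then $\Delta_0\le\log V-\mathcal H\le B$. There is also a point $\Theta_\star$, all of whose embeddings have squared norm at most $B\sqrt r$, with

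$$
\mathcal F(\Theta_\star)\le\mathcal H+\frac{\Delta_0}8-\frac{\Delta_0^2}{128B^2}.
$$

**Lemma D.2 (Initialization and extension; CWH, Lemmas B.1 and D.3, and Appendix B.1).** Let $A=2B+2+3\Delta_0/(8B\sqrt r)$. There are universal $C_0,c_0>0$ such that, if $d\ge C_0\log(eV)$, then $\mathcal F(\Theta_0)\le\mathcal H+A$ with probability at least $1-e^{-c_0d}$.

There is a smooth function $\widetilde{\mathcal F}\ge\mathcal H$ that equals $\mathcal F$ when $\|\Theta\|_F^2\le C_EV$ and is at least $\mathcal H+A+4$ when $\|\Theta\|_F^2\ge C_EV$. Its gradient and Hessian have global Lipschitz constants $\rho_1,\rho_2\ge1$. These are polynomial in $V$ provided that the derivatives of $\mathcal F$ up to order three are polynomially bounded on the ball of twice the radius.

The last condition holds uniformly for $K\le V$. Indeed, the radius is then polynomial in $V$, the logits are quadratic in $\Theta$, and the first three derivatives of $\operatorname{CE}(q,\cdot)$ are bounded.

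**Lemma D.3 (One block; CWH, Lemma D.6, from Jin et al., 2019).** Let $F$ be bounded below, with $\rho_1$-Lipschitz gradient and $\rho_2$-Lipschitz Hessian. Let $\rho_1,\rho_2,A\ge1$, $0<\epsilon,\delta\le1$ and $0<p<1/4$. There are $h,\sigma,T_{\rm blk}$, with $h^{-1},\sigma^{-1},T_{\rm blk}$ polynomial in the dimension and in $\rho_1,\rho_2,A,\epsilon^{-1},\delta^{-1},\log(1/p)$, for which the following holds.

From any starting point with $F-\inf F\le A$, a block of $T_{\rm blk}$ perturbed gradient steps *succeeds* with probability at least $1-2p$. This means that some iterate satisfies $\|\nabla F\|\le\epsilon$ and $\nabla^2F\succeq-\sqrt{\rho_2\epsilon}\,I$, and that $F(\Theta_{t'})\le F(\Theta_t)+\delta$ for all $t<t'$ in the block.
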